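# Compression of Typical Monotone and m-Modal Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the redundancy of compressing $n$ independent samples from a monotone distribution over $k$ elements, averaged uniformly over all such distributions. For $k\log k\ll n\ll k^3$ it is $(1+o(1))\sqrt{\frac{n}{2k}\log\frac{k^3}{n}}$. In this range no code beats this value by a constant factor on more than a vanishing fraction of the distributions, and for $m$-modal distributions with $m$ fixed the average is asymptotically $m+1$ times as large. Unlike the min-max redundancy, the monotone average peaks at $k=\Theta(n^{1/3})$. As $k\to\infty$, it tends to 0 for the entire block if and only if $n=o(k/\log\log k)$.**

## I. Introduction

A universal code has to describe samples from a source about which only some structural information is available. A code for $n$ symbols from $[k]=\{1,\ldots,k\}$ can be identified with a distribution $Q_n$ over $[k]^n$. When the symbols are drawn independently from $P$, its expected length exceeds the entropy by the Kullback-Leibler divergence $D(P^n\|Q_n)$. For a class $\mathcal P$, the *min-max redundancy*

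$$\overline R(\mathcal P^n)\stackrel{\rm def}{=}\inf_{Q_n}\sup_{P\in\mathcal P}D(P^n\|Q_n)$$

is governed by the hardest sources. The *min-ave redundancy*

$$\widetilde R(\mathcal P^n)\stackrel{\rm def}{=}\inf_{Q_n}\mathbb E\,D(P^n\|Q_n),$$

where $P$ is uniform over $\mathcal P$, describes typical ones.

For the class of all distributions over a fixed alphabet, both are asymptotically $\frac{k-1}2\log n$. Rissanen [1] showed that this lower bound holds for most sources, so giving up on a small set of them gains nothing to first order.

Often the symbols can be ranked by probability in advance, and the source is then monotone. Acharya, Jafarpour, Orlitsky, and Suresh [2] bounded the min-max redundancy of monotone sources by $\sqrt{20n\log k\log n}$ for large $n$, and showed that it is linear in $n$ for $k=2^n$. They also showed that allowing $m$ modes costs at most a factor $m+1$, plus the description of the modes. They recall the min-ave criterion, which had been studied for a single symbol.

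We ask how far their block bounds can be improved when a vanishing fraction of the sources is given up, and answer with matching upper and lower bounds. For large alphabets the improvement is polynomial in $n$, while the factor $m+1$ turns out to be exact.

## II. Terminology

A distribution over $[k]$ is *monotone* if $P(1)\ge\cdots\ge P(k)$. These distributions form the class $\mathcal M_k$. A distribution is *$m$-modal* if it has at most $m$ local maxima and minima among $2,\ldots,k-1$, and these form $\mathcal M_{k,m}$. The words *uniform* and *fraction* refer to normalized $(k-1)$-dimensional volume, so ties between probabilities can be ignored.

The min-ave redundancy equals the mutual information $I(P;X^n)$, and it is attained by the mixture $Q_n^*=\mathbb E P^n$.

Logarithms are natural, $k\ge3$, and $f\ll g$ means $f=o(g)$. Constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise. For $0<\lambda\le k^2$, let

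$$T=\log\frac k{\sqrt\lambda},\qquad \beta(t)=\frac{\sqrt{1+4\lambda/t}-1}2,$$

and

$$F=F(\lambda,k)\stackrel{\rm def}{=}\frac12\int_0^T\beta(t)\,dt=\frac{\sqrt{T^2+4\lambda T}-T}4+\lambda\,\operatorname{arsinh}\sqrt{\frac T{4\lambda}}.$$

For block length $n$ we take $\lambda=n/k$, so that $T=\frac12\log(k^3/n)$. Since $\sqrt{\lambda/t}-\frac12\le\beta(t)\le\sqrt{\lambda/t}$,

$$\sqrt{\lambda T}-\frac T4\le F\le\sqrt{\lambda T},\qquad\int_u^{u+1}\beta(t)\,dt\le2\sqrt\lambda\quad(u\ge0).\tag{1}$$

## III. Related Work

Monotone sources were first studied for $n=1$, in connection with representing integers [3]. Their min-max redundancy is then $\log\log k+O(1)$ [4]. Khosravifard, Saidi, Esmaeili, and Gulliver [5] found the optimal single-symbol min-ave code and showed that its redundancy stays bounded as $k$ grows. We study their criterion for blocks.

For blocks, the closest work is by Shamir [6]. He showed that the min-max redundancy is essentially $\frac{k-1}2\log(n/k^3)$ when $k$ is well below $n^{1/3}$, and $n^{1/3+o(1)}$ for $n^{1/3}\le k=O(n)$. Finer min-max expansions appear in [7], and [2] treats alphabets of up to exponential size.

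Theorem 2 in the arXiv version of [6] also states a bound for most sources. For every $\epsilon>0$ and $k>\frac12(n^{1-\epsilon}/\pi)^{1/3}$, it asserts that every code has redundancy $\Omega(n^{(1-\epsilon)/3})$ outside a subset of $\mathcal M_k$ of vanishing relative volume. With volume understood as above, our results show that this fails for $k=n^\alpha$ with $\alpha>(1+2\epsilon)/3$, and Theorem 9 gives the correct bound for $k\le n\ll k^3$. The min-max and small-alphabet bounds of [6] are unaffected.

Square-root growth of information under Brownian priors was derived by field-theoretic arguments in [8], and log-determinants bound the redundancy of Gaussian process mixtures [9]. Our prior and our observations are both non-Gaussian, and much of the work lies in showing that a log-determinant still gives the answer.

We use Rényi's representation of order statistics [10], Poisson sampling as in [11], and the incremental-channel argument of Guo, Shamai, and Verdú [12]. The change of measure used for most sources is in the spirit of [1], [13].

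## IV. Results

In Theorem 7 we show that for all $n\ge1$ and $k\ge3$,

$$\widetilde R(\mathcal M_k^n)=\begin{cases}\dfrac n{2k}\big(\log\log k+O(1)\big)&n\le k,\\[2mm] F(n/k,k)+O\big(\sqrt{n/k}\big)&k\le n\le k^3,\\[2mm] \dfrac{k-1}2\log\dfrac n{k^3}+O(k)&n\ge k^3.\end{cases}\tag{2}$$

The main contribution is the first two ranges. The leading term of the third is essentially in [6]. As $k\to\infty$, Equation (2) gives the leading constant whenever $n/k^3$ tends to 0 or to infinity. We do not determine the constant for $n=\Theta(k^3)$.

In Corollary 8 we deduce that for $k\log k\ll n\ll k^3$,

$$\widetilde R(\mathcal M_k^n)=(1+o(1))\sqrt{\frac n{2k}\log\frac{k^3}n}.\tag{3}$$

For example, at $k=\sqrt n$ the min-ave redundancy is asymptotically $\frac12n^{1/4}\sqrt{\log n}$, and at $k=n$ Equation (2) gives $\frac12\log\log n+O(1)$. In both cases the min-max redundancy is $n^{1/3+o(1)}$.

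Conversely, in Theorem 9 we show that for $k\le n\ll k^3$, *every* code has redundancy at least $(1-o(1))F$ on all but a vanishing fraction of $\mathcal M_k$. The mixture code matches this on all but a vanishing fraction.

Finally, in Theorem 10 we show that for fixed $m$ and $k\log k\ll n\ll k^3$,

$$\widetilde R(\mathcal M_{k,m}^n)=(m+1+o(1))\,\widetilde R(\mathcal M_k^n).$$

Section V represents a random monotone distribution as a random walk observed in Poisson noise, and evaluates the corresponding Gaussian determinant. Sections VI and VII bound the information in the Poisson model from above and below by this determinant. Sections VIII and IX derive the results above.

## V. Representing monotone distributions

Let $\xi_1,\ldots,\xi_k$ be independent exponentials of mean 1, and let

$$L_i=\sum_{j=i}^k\frac{\xi_j}j,\qquad S=\sum_iL_i=\sum_j\xi_j.$$

The class $\mathcal M_k$ is a simplex whose vertices are the uniform distributions over $[1],\ldots,[k]$. The point $P=L/S$ has barycentric coordinates $\xi_j/S$. Hence it is uniform over $\mathcal M_k$ and independent of $S$. By [10], $L$ is distributed as $k$ independent exponentials sorted in decreasing order.

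The mean and variance of $L_i$ are $t_i=\sum_{j=i}^k1/j$ and $v_i=\sum_{j=i}^k1/j^2$. We set $t_{k+1}=0$. For $i\le k$,

$$\log\frac{k+1}i\le t_i\le\log\frac ki+1,\qquad t_i\ge\frac{k+1-i}k,\qquad v_i\le\frac1i\min\Big\{t_i,1+\frac1i\Big\}.$$

Since $t_i-t_{i+1}=1/i$, every non-increasing $g$ satisfies $\sum_{i\ge r}g(t_i)/i\le\int_0^{t_r}g$. Taking $g(t)=\min\{t^{-1/2},2t^{-3/2}\}$ and $g(t)=\min\{1,1/t\}$ gives

$$\sum_i\frac{v_i}{t_i^{3/2}}=O(1),\qquad\sum_i\frac{v_i}{t_i}\le\log\log k+O(1).\tag{4}$$

Given $L$, let $N\sim\operatorname{Poi}(\lambda L)$ be a vector of independent Poisson counts with means $\lambda L_i$, and let $|N|$ be their sum. Define

$$J(\lambda,k)=I(L;N).$$

Write $\ell(a,b)=a\log(a/b)-a+b$ for the divergence between Poisson distributions with means $a$ and $b$. Note that $\ell(a,b)\le(a-b)^2/b$.

*Lemma 1:* Let $\Lambda$ be a positive random vector with finite variances, and let $N^s\sim\operatorname{Poi}(s\Lambda)$. Suppose that $g$ is non-increasing and $\sum_i\mathbb E\,\ell(\Lambda_i,\mathbb E[\Lambda_i|N^s])\le g(s)$ for all $s>0$. Then

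$$I(\Lambda;N^\lambda)\le\int_0^\lambda g(s)\,ds.$$

*Proof:* Write $N^{s+\delta}=N^s+N'$, with $N'\sim\operatorname{Poi}(\delta\Lambda)$ conditionally independent of $N^s$. Coding $N'$ with $\operatorname{Poi}(\delta\,\mathbb E[\Lambda|N^s])$ shows that

$$I(\Lambda;N^{s+\delta})-I(\Lambda;N^s)\le I(\Lambda;N'|N^s)\le\delta g(s).$$

Similarly $I(\Lambda;N^\delta)\le\delta\sum_i\operatorname{Var}(\Lambda_i)/\mathbb E\Lambda_i$. Sum over $s=\delta,2\delta,\ldots,\lambda-\delta$ and let $\delta\to0$. ∎

Given a $\operatorname{Poi}(sS)$ count, $S$ is gamma distributed with variance-to-mean ratio $1/(1+s)$. Lemma 1 therefore yields

$$I(S;|N|)\le\log(1+\lambda)\le\sqrt\lambda.\tag{5}$$

*Lemma 2:* Let $P$ be any random distribution over $[k]$ that is independent of $S$, and let $r(n)=I(P;X^n)$. Then $r$ is non-decreasing and concave. If $\lambda=n/k\ge1$ and $N\sim\operatorname{Poi}(\lambda SP)$, then

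$$(1-k^{-1/2})\,r(n)\le I(SP;N)\le r(n)+\sqrt\lambda.$$

*Proof:* By exchangeability, the increments $r(n+1)-r(n)=H(X_{n+1}|X^n)-H(X_1|P)$ are non-negative and non-increasing. The total $|N|$ is independent of $P$, and given both the counts are multinomial. Hence

$$I(SP;N)=I(S;|N|)+\mathbb E\,r(|N|).$$

As $\mathbb E|N|=n$, the upper bound follows from (5) and Jensen's inequality. For the lower bound, use $r(\nu)\ge r(n)\min\{1,\nu/n\}$ and

$$\mathbb E(n-|N|)^+\le\tfrac12\sqrt{\operatorname{Var}|N|}=\tfrac12\sqrt{n+n^2/k}\le n/\sqrt k.\qquad∎$$

Standardize the counts as

$$Y_i=\frac{N_i-\lambda t_i}{\sqrt{\lambda t_i}}=\sqrt{\frac\lambda{t_i}}\,(L_i-t_i)+Z_i.\tag{6}$$

Given $L$, the $Z_i$ are independent with mean 0 and variances $L_i/t_i$. Thus $Z$ has covariance $\mathbf I$ and is uncorrelated with $L$. The covariance of $Y$ is $\mathbf I+\lambda\Sigma$, where $\Sigma_{ij}=\operatorname{Cov}(L_i,L_j)/\sqrt{t_it_j}$. Let

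$$\Psi(\lambda)=\tfrac12\log\det(\mathbf I+\lambda\Sigma).$$

Let $i_0=\lfloor\sqrt\lambda\rfloor+1$, and let $\mathcal B$ be the interval $\{i\in[k]:i\ge i_0,\ t_{i+1}\ge1\}$. Let $M$ be the covariance of $(Y_i)_{i\in\mathcal B}$, with $\det M=1$ if $\mathcal B$ is empty.

*Lemma 3:* For $\frac12\le\lambda\le k^2$,

$$F-O(\sqrt\lambda)\le\tfrac12\log\det M\le\Psi(\lambda)\le F+O(\sqrt\lambda).$$

*Proof:* The middle inequality holds because $M$ is a principal submatrix of $\mathbf I+\lambda\Sigma\succeq\mathbf I$. The determinants depend only on covariances, so in this proof we may take $L$ and $Z$ to be independent Gaussian vectors.

Put $a_i=\lambda/t_i$, $\beta_i=\beta(t_i)$, and $x_i=\sqrt{a_i}/i$. Then $a_i=\beta_i(1+\beta_i)$, $\beta_i/i\le x_i$, and $\beta_i$ increases with $i$. Also $|t_{i_0}-T|\le1$.

Let $z_i=i\operatorname{Var}(L_i|Y_{i+1},\ldots,Y_k)$ and $\rho_i=a_iz_i/i$. The conditional variance of $Y_i$ given $Y_{i+1},\ldots,Y_k$ is $1+\rho_i$, and conditioning on fewer variables only increases it. Therefore

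$$2\Psi(\lambda)=\sum_{i=1}^k\log(1+\rho_i),\qquad\log\det M\ge\sum_{i\in\mathcal B}\log(1+\rho_i).$$

Observing $Y_i$ divides the conditional variance of $L_i$ by $1+\rho_i$, and passing to $L_{i-1}$ adds $(i-1)^{-2}$. Hence

$$z_i=y_i+\frac1i,\qquad\text{where}\quad y_k=0,\quad y_{i-1}=\frac{(1-1/i)\,z_i}{1+\rho_i}.\tag{7}$$

We claim that $y_i\le1/(1+\beta_i)$. This holds for $i=k$. If it holds for some $i\ge2$, then

$$\frac{i-1}{y_{i-1}}=\frac i{z_i}+a_i\ge(1+\beta_i)\Big(\frac{i^2}{i+1+\beta_i}+\beta_i\Big)\ge(1+\beta_i)(i-1),$$

and the claim for $i-1$ follows from $\beta_{i-1}\le\beta_i$. Consequently,

$$\rho_i\le\frac{\beta_i}i+x_i^2.\tag{8}$$

*Upper bound.* By (8), $\log(1+\rho_i)\le\min\{\beta_i/i,1\}+\log(1+x_i^2)$. Thus

$$2\Psi(\lambda)\le\sqrt\lambda+\int_0^{t_{i_0}}\beta(t)\,dt+\sum_i\log(1+x_i^2).$$

By (1), the integral is at most $2F+2\sqrt\lambda$. We have $x_i^2\le2\lambda/i^2$ for $i\le k/2$, and $x_i^2\le4\lambda/(k+1-i)^2$ otherwise. Since $\sum_{u\ge1}\log(1+c/u^2)\le\pi\sqrt c$, the last sum is $O(\sqrt\lambda)$.

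*Lower bound.* By (7), $y_{i-1}\ge z_i(1-1/i-\rho_i)$. By (8), $1+i\rho_i\le(1+\beta_i)(1+\beta_i/i)$. Together these give

$$\beta_i(y_{i-1}-y_i)\ge\frac{\beta_i}i-\frac{\beta_iz_i}i(1+i\rho_i)\ge\frac{\beta_i}i-\rho_i\Big(1+\frac{\beta_i}i\Big).$$

For $i\in\mathcal B$ we have $x_i\le\sqrt\lambda/i<1$ and $\rho_i\le2x_i$. Using $\log(1+\rho)\ge\rho-\rho^2/2$,

$$\log(1+\rho_i)\ge\frac{\beta_i}i-\beta_i(y_{i-1}-y_i)-\frac{4\lambda}{i^2}.$$

Sum over $\mathcal B$. The last terms total $O(\sqrt\lambda)$. So do the middle terms, by summation by parts, since $0\le y_i\le1$ and the $\beta_i$ are monotone and at most $\sqrt\lambda$ on $\mathcal B$. Finally, the intervals $[t_{i+1},t_i]$, $i\in\mathcal B$, cover every $t$ with $2\le t\le T-1$. By (1),

$$\sum_{i\in\mathcal B}\frac{\beta_i}i\ge\sum_{i\in\mathcal B}\int_{t_{i+1}}^{t_i}\beta(t)\,dt-\sum_{i\in\mathcal B}(\beta_{i+1}-\beta_i)\ge2F-O(\sqrt\lambda).\qquad∎$$

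## VI. Upper bound

We first compare the Poisson loss with squared error. We use a standard consequence of the Marcinkiewicz-Zygmund inequality: independent centered variables $W_j$ satisfy

$$\Big\|\sum_jW_j\Big\|_8^2=O\Big(\sum_j\|W_j\|_8^2\Big).\tag{9}$$

*Lemma 4:* Let $\hat L_i$ be the conditional mean of $L_i$ given any observation, and let $e_i=\mathbb E(L_i-\hat L_i)^2$. Then

$$\mathbb E\,\ell(L_i,\hat L_i)\le\frac{e_i}{2t_i}+O\Big(\frac{\sqrt{e_i}\,v_i}{t_i^2}\Big).$$

*Proof:* Let $h(x)=x\log(x/t_i)-x-(x-t_i)^2/(2t_i)$. Since $\hat L_i$ is a conditional mean,

$$\mathbb E\,\ell(L_i,\hat L_i)-\frac{e_i}{2t_i}=\mathbb E\big[h(L_i)-h(\hat L_i)\big].$$

Now $h'(x)=-\kappa(x/t_i)$, where $\kappa(u)=u-1-\log u$ is convex and non-negative. Hence

$$|h(L_i)-h(\hat L_i)|\le|L_i-\hat L_i|\big(\kappa(L_i/t_i)+\kappa(\hat L_i/t_i)\big).$$

By the Cauchy-Schwarz and conditional Jensen inequalities, the expectation is at most $2\sqrt{e_i}\,\|\kappa(L_i/t_i)\|_2$.

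To bound this norm, use $\kappa(u)\le4(u-1)^2(1+\log^+(1/u))$. By (9), $\|L_i/t_i-1\|_8^2=O(v_i/t_i^2)$. Also, $L_i/t_i$ is a convex combination of the $\xi_j$, and $\log^+(1/u)$ is convex, so

$$\|\log^+(t_i/L_i)\|_4\le\|\log^+(1/\xi_1)\|_4=O(1).$$

Hölder's inequality gives $\|\kappa(L_i/t_i)\|_2=O(v_i/t_i^2)$. ∎

*Theorem 5:* For $\frac12\le\lambda\le k^2$,

$$J(\lambda,k)\le F+O(\sqrt\lambda).$$

*Proof:* Apply Lemma 4 to the observation $N^s\sim\operatorname{Poi}(sL)$. The conditional mean is at least as accurate as the estimate $N_i^s/s$, so $e_i\le t_i/s$. It is also at least as accurate as the best linear estimate in (6), with $s$ in place of $\lambda$, so

$$\sum_i\frac{e_i}{t_i}\le\operatorname{tr}\big(\Sigma(\mathbf I+s\Sigma)^{-1}\big)=2\Psi'(s).$$

Using the second bound in the main term, and the first with (4) in the error term,

$$\sum_i\mathbb E\,\ell(L_i,\hat L_i)\le\Psi'(s)+O(s^{-1/2}).$$

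Lemma 1 gives $J(\lambda,k)\le\Psi(\lambda)+O(\sqrt\lambda)$, and Lemma 3 completes the proof. ∎

## VII. Lower bound

A code might exploit the fact that the increments $\xi_j$ are far from Gaussian. To rule this out, we group them into blocks. The blocks are long enough for their sums to be nearly Gaussian, and short enough for the sums to carry nearly all of the signal.

*Theorem 6:* Let $\frac12\le\lambda\le k^2$. For any distribution $Q$ over count vectors, $D_L=D(\operatorname{Poi}(\lambda L)\|Q)$ satisfies

$$\mathbb ED_L\ge F-O(\sqrt\lambda),\qquad\mathbb E(F-D_L)^+=O(\sqrt\lambda+\sqrt F).$$

In particular, $J(\lambda,k)\ge F-O(\sqrt\lambda)$.

*Proof:* If $\mathcal B$ is empty, then $F=O(\sqrt\lambda)$ by Lemma 3, and there is nothing to prove. Otherwise restrict $Y$ and $Z$ to $\mathcal B$, and let $\eta_j=\xi_j-1$ for $i_0\le j\le k$. Equation (6) becomes $Y=A\eta+Z$, where row $i$ of $A$ is $\sqrt{\lambda/t_i}\,f_i$ and $f_i(j)=\mathbf 1\{j\ge i\}/j$. Thus $M=\mathbf I+AA^\top$.

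*The blocks.* Let $b(j)=(j^2/\lambda)^{1/3}$. For $j\ge i_0$ we have $1\le b(j)\le2j$, and

$$\sum_{j\ge i_0}b(j)^{-2}=\lambda^{2/3}\sum_{j\ge i_0}j^{-4/3}=O(\sqrt\lambda).\tag{10}$$

Partition $\{i_0,\ldots,k\}$ from left to right. A block that starts at $s$ has length $\lceil b(s)\rceil$, except that the last block may be shorter. Every $j$ in this block satisfies $j\le s+b(s)\le3s$, and hence $b(s)\le b(j)\le3b(s)$.

Let the rows of $U$ be the indicator vectors of the blocks, scaled to unit length. Define

$$\Theta=U\eta,\qquad G=AU^\top,\qquad A_0=A(\mathbf I-U^\top U),\qquad K=\mathbf I+A_0A_0^\top.$$

Then $Y-G\Theta=A_0\eta+Z$ has covariance $K$, and $M=K+GG^\top$. Let $\pi$ be the density of $\Theta$, and $\phi_C$ the centered Gaussian density with covariance $C$. We claim that

$$D(\pi\|\phi_{\mathbf I})=O(\sqrt\lambda),\qquad0\le\log\det K\le\operatorname{tr}(A_0A_0^\top)=O(\sqrt\lambda).\tag{11}$$

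The coordinates of $\Theta$ are independent standardized gamma variables. By Stirling's expansion, a gamma variable of shape $q\ge1$ has differential entropy

$$q+\log\Gamma(q)+(1-q)\frac{\Gamma'(q)}{\Gamma(q)}=\tfrac12\log(2\pi eq)-O(1/q).$$

A block of length $q$ therefore contributes $O(1/q)$ to the divergence, which is $O(q^{-2})$ per index. The last block contributes $O(1)$, and (10) bounds the others. This proves the first claim.

For the second, $U^\top U$ is the orthogonal projection onto functions that are constant on blocks. Approximate $f_i$ by 0 up to the end of the block containing $i$, and by $1/s$ on each later block starting at $s$. This shows that

$$\|(\mathbf I-U^\top U)f_i\|^2\le\frac{2b(i)}{i^2}+\sum_{j\ge i}\frac{9b(j)^2}{j^4}=O\Big(\frac{b(i)}{i^2}\Big).$$

Since $t_i\ge1$ on $\mathcal B$ and $\lambda b(i)/i^2=b(i)^{-2}$, summing over the rows and using (10) proves (11).

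*Change of measure.* For $\pi(\theta)>0$, let

$$V(\theta,y)=\frac{\phi_{\mathbf I}(\theta)\,\phi_K(y-G\theta)}{\pi(\theta)\,\phi_M(y)}.$$

Because $M=K+GG^\top$, the numerator integrates over $\theta$ to $\phi_M(y)$. Thus $\mathbb EV(\Theta,y)\le1$ for every fixed $y$. Let $V_Q(\theta)$ be the mean of $V(\theta,y)$ when the counts defining $y$ are drawn from $Q$. Then $\mathbb EV_Q(\Theta)\le1$, and so

$$\mathbb E\log V_Q(\Theta)\le0,\qquad\mathbb E\log^+V_Q(\Theta)\le1.\tag{12}$$

Jensen's inequality gives $D_L\ge\mathbb E[\log V(\Theta,Y)|L]-\log V_Q(\Theta)$. Written out,

$$D_L\ge\frac12\log\frac{\det M}{\det K}+\frac W2-\log\frac{\pi(\Theta)}{\phi_{\mathbf I}(\Theta)}-\log V_Q(\Theta),\tag{13}$$

where

$$W=\mathbb E\big[Y^\top M^{-1}Y-(Y-G\Theta)^\top K^{-1}(Y-G\Theta)\,\big|\,L\big].$$

Both quadratic forms have mean $|\mathcal B|$, so $\mathbb EW=0$. By Lemma 3 and (11), the first term of (13) is $F+O(\sqrt\lambda)$. Taking expectations and using (11) and (12) proves the first assertion.

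*Concentration.* Let $c_i=(K^{-1}-M^{-1})_{ii}$. Averaging over $Z$,

$$W=\eta^\top A^\top M^{-1}A\eta-\eta^\top A_0^\top K^{-1}A_0\eta-\sum_{i\in\mathcal B}c_i\frac{L_i}{t_i}.$$

We bound the mean absolute deviation of each term. Put

$$\tau=\operatorname{tr}(\mathbf I-M^{-1})\le\log\det M=O(F+\sqrt\lambda).$$

1) The matrix $C=A^\top M^{-1}A$ has eigenvalues in $[0,1]$ and trace $\tau$. Since $\mathbb E\eta_j^4=9$, the first term has variance $2\operatorname{tr}C^2+6\sum_jC_{jj}^2\le8\tau$.

2) The second term is non-negative, with mean at most $\operatorname{tr}(A_0A_0^\top)=O(\sqrt\lambda)$.

3) Since $\mathbf I\preceq K\preceq M$, we have $0\le c_i\le1$ and $\sum c_i\le\tau$. By (4) and $t_i\ge1$, the third term has mean absolute deviation at most

$$\sum_{i\in\mathcal B}c_i\frac{\sqrt{v_i}}{t_i}\le\sqrt\tau\,\Big(\sum_{i\in\mathcal B}\frac{v_i}{t_i^2}\Big)^{1/2}=O(\sqrt\tau).$$

Hence $\mathbb E|W|=O(\sqrt\lambda+\sqrt F)$. Moreover, since $\mathbb E[\phi_{\mathbf I}(\Theta)/\pi(\Theta)]\le1$,

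$$\mathbb E\log^+\frac{\pi(\Theta)}{\phi_{\mathbf I}(\Theta)}\le D(\pi\|\phi_{\mathbf I})+1.$$

The second assertion now follows from (11), (12), and (13). ∎

## VIII. Redundancy of monotone distributions

*Theorem 7:* Equation (2) holds for all $n\ge1$ and $k\ge3$.

*Proof:* Write $r(n)=\widetilde R(\mathcal M_k^n)$.

*The range $k\le n\le k^3$.* By Theorems 5 and 6, $J(\lambda,k)=F+O(\sqrt\lambda)$. By (1), this is $O(\sqrt{\lambda\log k})$. Lemma 2 then gives $r(n)=F+O(\sqrt\lambda)$.

*The range $n\le k$.* By concavity, $\frac nk\,r(k)\le r(n)\le n\,r(1)$. The previous case gives

$$r(k)=F(1,k)+O(1)=\tfrac12\log\log k+O(1).$$

Since $P(i)=\mathbb E[L_i|P]/k$, convexity gives

$$r(1)=\sum_i\mathbb E\,\ell(P(i),t_i/k)\le\frac1k\sum_i\mathbb E\,\ell(L_i,t_i).$$

Apply Lemma 4 with no observation, so that $e_i=v_i\le t_i$. By (4), $r(1)\le(\log\log k+O(1))/(2k)$.

*The range $n\ge k^3$.* Permute $P$ by an independent uniform permutation $\sigma$. The result $P'$ is uniform over all distributions on $[k]$. For samples $X^n$ from $P'$, let $u(n)=I(P';X^n)$. By the chain rule,

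$$r(n)=u(n)-\log k!+H(\sigma|X^n).\tag{14}$$

We recall why $u(n)=\frac{k-1}2\log\frac nk+O(k)$ for $n\ge k$. The upper bound follows from Stirling's formula, since the Krichevsky-Trofimov code has redundancy at most $\log\frac{\Gamma(n+k/2)\Gamma(1/2)}{\Gamma(n+1/2)\Gamma(k/2)}$ for every source [14]. For the lower bound, the first $k-1$ coordinates of $P'$ have differential entropy $-\log(k-1)!$. Each is estimated by its empirical frequency with mean squared error at most $1/(nk)$, so their conditional entropy is at most $\frac{k-1}2\log\frac{2\pi e}{nk}$.

It follows that $u(n)-\log k!=\frac{k-1}2\log(n/k^3)+O(k)$. The first case gives $r(k^3)=O(k)$, so (14) yields $H(\sigma|X^{k^3})=O(k)$. Further samples can only reduce this entropy, and (14) proves the claim. ∎

For fixed $t$, the ratio $\beta(t)/\sqrt\lambda$ increases with $\lambda$, and at $\lambda=1$ its integral over $(0,\infty)$ diverges. Therefore

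$$F/\sqrt\lambda\to\infty\qquad\text{for }k\le n\ll k^3.\tag{15}$$

Combining Theorem 7 with (1), (15), and the monotonicity of $r$ gives the following.

*Corollary 8:*

1) Equation (3) holds for $k\log k\ll n\ll k^3$.
2) As $k\to\infty$, $\widetilde R(\mathcal M_k^n)\to0$ if and only if $n=o(k/\log\log k)$.
3) As $n\to\infty$, $\max_k\widetilde R(\mathcal M_k^n)=\Theta(n^{1/3})$, while $\widetilde R(\mathcal M_k^n)=o(n^{1/3})$ if $k\ll n^{1/3}$ or $k\gg n^{1/3}$. ∎

We next pass from the average to most sources.

*Theorem 9:* Let $k\le n\le k^3$, and let $P$ be uniform over $\mathcal M_k$. Every code $Q_n$ satisfies

$$\mathbb E\big(F-D(P^n\|Q_n)\big)^+=O(\sqrt\lambda+\sqrt F),$$

and the mixture code satisfies

$$\mathbb E\big|D(P^n\|Q_n^*)-F\big|=O(\sqrt\lambda+\sqrt F).$$

Hence for $k\le n\ll k^3$ and fixed $\epsilon>0$, the fraction of sources with $D(P^n\|Q_n)\le(1-\epsilon)F$ tends to 0 uniformly over all codes. So does the fraction with $D(P^n\|Q_n^*)\ge(1+\epsilon)F$.

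*Proof:* For the first bound we may assume $k\ge16$, since otherwise $F=O(\sqrt\lambda)$. Let $\lambda'=(1-k^{-1/4})\lambda\ge\frac12$ and $N\sim\operatorname{Poi}(\lambda'L)$. Passing from $\lambda$ to $\lambda'$ increases $T$ by less than 1 and, by concavity, multiplies $\beta$ by a factor in $[1-k^{-1/4},1]$. By (1),

$$F(\lambda',k)=F+O(\sqrt\lambda).$$

Define a distribution $Q$ over count vectors as follows. Draw a length from the marginal distribution of $|N|$, and independently a sequence from $Q_n$. Truncate the sequence to that length, or pad it with independent uniform symbols, and output its counts. By the chain rule and data processing,

$$D(\operatorname{Poi}(\lambda'L)\|Q)\le D(P^n\|Q_n)+\Delta,$$

where $\Delta\ge0$ and

$$\mathbb E\Delta=I(S;|N|)+\mathbb E(|N|-n)^+\log k.$$

The total $|N|$ is a sum of $k$ independent geometric variables of mean $\lambda'$, and $n$ exceeds its mean by $\lambda k^{3/4}$. By (9) and $\sqrt\lambda\le k$,

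$$\mathbb E(|N|-n)^+\le\frac{\mathbb E(|N|-\lambda'k)^8}{(\lambda k^{3/4})^7}=O(\lambda k^{-5/4})=O(\sqrt\lambda\,k^{-1/4}).$$

With (5), this gives $\mathbb E\Delta=O(\sqrt\lambda)$, and Theorem 6 proves the first bound.

The second bound follows from the first, Theorem 7, and the identity $|x|=x+2(-x)^+$. The statements on fractions follow from Markov's inequality and (15). ∎

## IX. Redundancy of m-modal distributions

We show that a typical $m$-modal distribution consists of $m+1$ independent typical monotone pieces. Each piece has about $n/k$ samples per symbol, so each costs about as much as an entire monotone distribution.

*Theorem 10:* For fixed $m\ge1$ and $k\le n\le k^3/(2m+2)^2$,

$$\widetilde R(\mathcal M_{k,m}^n)=(m+1)F+O_m(\sqrt\lambda+\log k).$$

In particular, for $k\log k\ll n\ll k^3$,

$$\widetilde R(\mathcal M_{k,m}^n)=(m+1+o(1))\sqrt{\frac n{2k}\log\frac{k^3}n}.$$

*Proof:* Constants here may depend on $m$, and we may assume that $k$ is large. Let $d=m+1$.

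Draw $k$ independent exponentials, and assign each independently and uniformly to one of $d$ groups. Sort the groups in alternating directions, choosing the first direction by a fair coin, and concatenate them into a vector $L'$. Its sum $S$ is independent of $P'=L'/S$.

We first show that $P'$ is nearly uniform over $\mathcal M_{k,m}$. Both $P'$ and a uniform element of $\mathcal M_{k,m}$ are obtained by applying an independent permutation to a uniform element of $\mathcal M_k$, so it suffices to compare the permutations.

The $2d^k$ equally likely choices of the coin and of a group for each rank map onto the permutations with at most $m$ turning points. A permutation with exactly $m$ turning points has exactly $2^m$ preimages: each turning point may join either adjacent group, and all other choices are forced. Fewer turning points can occur only if some group has at most one element, which has probability $e^{-\Omega(k)}$.

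Thus both distributions give probability $1-e^{-\Omega(k)}$ to the permutations with exactly $m$ turning points, and both are uniform on them. Their total variation distance is $e^{-\Omega(k)}$.

Averaging any code with the uniform code adds at most $\log2$ to its redundancy and caps it at $n\log k+\log2$. Since $n\le k^3$, it follows that

$$\widetilde R(\mathcal M_{k,m}^n)=I(P';X^n)+O(1).$$

Now let $N\sim\operatorname{Poi}(\lambda L')$. The coin and the group sizes $k_1,\ldots,k_d$ have entropy $O(\log k)$. Given them, the groups are independent, and up to reversal group $j$ is a copy of $L$ for alphabet size $k_j$. Therefore

$$I(L';N)=\mathbb E\sum_{j=1}^dJ(\lambda,k_j)+O(\log k).$$

With probability $1-e^{-\Omega(k)}$, all $k_j\ge k/(2d)\ge\sqrt\lambda$. On this event, Theorems 5 and 6 and (1) give

$$J(\lambda,k_j)=F(\lambda,k_j)+O(\sqrt\lambda)=F+O(\sqrt\lambda).$$

The complementary event contributes $O(1)$, because $J(\lambda,k_j)\le\lambda\sum_iv_i/t_i\le\lambda k$ always. Lemma 2 now proves the first statement. The second follows from (1), since in the stated range $\sqrt\lambda+\log k\ll\sqrt{\lambda T}$. ∎

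## References

[1] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Transactions on Information Theory*, vol. 30, no. 4, 1984.

[2] J. Acharya, A. Jafarpour, A. Orlitsky, and A. T. Suresh, "Efficient compression of monotone and m-modal distributions," in *ISIT*, 2014.

[3] P. Elias, "Universal codeword sets and representations of the integers," *IEEE Transactions on Information Theory*, vol. 21, no. 2, 1975.

[4] L. D. Davisson and A. Leon-Garcia, "A source matching approach to finding minimax codes," *IEEE Transactions on Information Theory*, vol. 26, no. 2, 1980.

[5] M. Khosravifard, H. Saidi, M. Esmaeili, and T. A. Gulliver, "The minimum average code for finite memoryless monotone sources," *IEEE Transactions on Information Theory*, vol. 53, no. 3, 2007.

[6] G. I. Shamir, "Universal source coding for monotonic and fast decaying monotonic distributions," arXiv:0704.0838, 2007. Journal version in *IEEE Transactions on Information Theory*, vol. 59, no. 11, 2013.

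[7] M. Drmota, G. Shamir, and W. Szpankowski, "Sequential universal modeling for non-binary sequences with constrained distributions," arXiv:2005.10320, 2020.

[8] W. Bialek, I. Nemenman, and N. Tishby, "Predictability, complexity, and learning," *Neural Computation*, vol. 13, no. 11, 2001.

[9] M. W. Seeger, S. M. Kakade, and D. P. Foster, "Information consistency of nonparametric Gaussian process methods," *IEEE Transactions on Information Theory*, vol. 54, no. 5, 2008.

[10] A. Rényi, "On the theory of order statistics," *Acta Mathematica Academiae Scientiarum Hungaricae*, vol. 4, 1953.

[11] J. Acharya, A. Jafarpour, A. Orlitsky, and A. T. Suresh, "Universal compression of envelope classes: Tight characterization via Poisson sampling," arXiv:1405.7460, 2014.

[12] D. Guo, S. Shamai, and S. Verdú, "Mutual information and conditional mean estimation in Poisson channels," *IEEE Transactions on Information Theory*, vol. 54, no. 5, 2008.

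[13] N. Merhav and M. Feder, "A strong version of the redundancy-capacity theorem of universal coding," *IEEE Transactions on Information Theory*, vol. 41, no. 3, 1995.

[14] I. Csiszár and P. C. Shields, "Information theory and statistics: A tutorial," *Foundations and Trends in Communications and Information Theory*, vol. 1, no. 4, 2004.
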